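# The hardness of beating column generation for min-cut clustering

Claude

*Autonomous unpublished manuscript*

We study min-cut clustering with a fixed cluster capacity and a free number of clusters. The set partitioning relaxation of Johnson, Mehrotra and Nemhauser is then solvable in polynomial time, and it is within a factor 2 of the optimum whether one maximizes the cost inside the clusters or minimizes the cost between them. We prove that, for every $\varepsilon>0$ and every sufficiently large capacity, attaining the factor $2-\varepsilon$ is NP-hard for the first objective, and is NP-hard for the second under the Unique Games Conjecture. Without the conjecture we obtain hardness of $\frac32-\varepsilon$ for the second objective. These results hold for unit weights and costs.

*Key words:* Clustering, graph partitioning, column generation, hardness of approximation, unique games.

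## 1. Introduction and formulation

Let $G(V,E)$ be an undirected graph with edge costs $c_e\ge0$ and positive integer node weights, none exceeding a capacity $b$. A *cluster* is a nonempty node set of total weight at most $b$. The *min-cut clustering* problem (MCC) asks for a partition $\Gamma$ of $V$ into any number of clusters that attains

$$I_b(G)=\max_\Gamma\sum_{S\in\Gamma}c(E(S)),$$

where $E(S)$ is the set of edges with both ends in $S$. The same partition minimizes the cost of the edges between clusters, and we denote this minimum by $C_b(G)=c(E)-I_b(G)$. We call these the *inside* and *cut* objectives. An approximation guarantee for one does not give a guarantee for the other.

Johnson, Mehrotra and Nemhauser [10] proposed to solve MCC by column generation on a set partitioning model with one variable for each cluster. When the number of clusters is free, its linear programming relaxation LPMP is

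$$z_{\rm LP}=\max\sum_S c(E(S))\lambda_S, \tag{1}$$

$$\sum_{S\ni v}\lambda_S=1,\quad v\in V,\qquad \lambda\ge0. \tag{2}$$

This relaxation had an integral optimal solution in ten of their twelve compiler design problems. We ask whether any tractable bound is stronger in the worst case. For the comparison to be fair, LPMP must itself be tractable, so we fix $b$. There are then at most $|V|^b$ columns, and a known rounding argument shows that LPMP is within a factor 2 for both objectives.

We show that no smaller factor can be guaranteed for all fixed capacities unless P = NP. For the inside objective no further hypothesis is needed (Theorem 5). For the cut objective we assume the Unique Games Conjecture (Theorem 4), and without it we exclude factors below $\frac32$ (Theorem 6). All three results hold for *unit graphs*, that is, simple graphs with unit weights and costs. They persist if the algorithm may exceed the capacity by any constant factor.

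MCC on unit graphs is a matching problem for $b=2$ and is NP-hard for each fixed $b\ge3$, see [8]. Lee [14] approximates the cut objective within $O(\log b)$ in time polynomial in both $|V|$ and $b$. Gupta et al. [9] reach the factor 2, up to an arbitrarily small error, when $b$ is fixed. We know of no earlier hardness result for fixed $b$ with a factor comparable to these.

Strong hardness results for related problems use clusters that grow with the graph. This is the case for balanced separators [17], and for metric labeling [15], where a label is available to unboundedly many nodes. The distinction matters. Cao and Xu [3] show that partitioning a graph into cliques with a minimum number of cut edges is as hard to approximate as vertex cover, but that the factor 1.92 is attainable when the cliques have bounded size.

Section 2 recalls the rounding argument and lists the published results that we use. Section 3 shows that a bound on cluster size can simulate arbitrary local restrictions on the clusters. Sections 4 and 5 use this freedom in reductions from unique games and from label cover. Section 6 draws the consequences for LPMP.

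## 2. Rounding and preliminaries

### 2.1. Rounding LPMP

The following procedure is that of Kleinberg and Tardos [13]. It is applied to the analogous relaxation of correlation clustering in [2]. We include the proof for completeness.

**Proposition 1.** *Every instance of MCC satisfies*

$$\tfrac12 z_{\rm LP}\le I_b(G)\le z_{\rm LP},\qquad c(E)-z_{\rm LP}\le C_b(G)\le 2\,(c(E)-z_{\rm LP}).$$

*For fixed $b$, a partition meeting both guarantees can be found in polynomial time.*

**Proof.** Let $\lambda$ be optimal and put $z_e=\sum_{S\supseteq e}\lambda_S$. We form clusters one at a time. If $U$ is the set of unassigned nodes, let $\Phi$ be the cost inside the clusters already formed plus $\sum_{e\in E(U)}c_ez_e/(2-z_e)$.

Draw a column $S$ meeting $U$ with probability proportional to $\lambda_S$, and form the cluster $S\cap U$. For $e\in E(U)$, the columns containing both ends of $e$ have total weight $z_e$, and those containing at least one end have total weight $2-z_e$. Hence the expected change in $\Phi$ is zero, and some $S$ does not decrease $\Phi$. Choosing such a column at every step gives inside cost at least $\sum_e c_ez_e/(2-z_e)$. Finally, $z/(2-z)\ge z/2$ and $1-z/(2-z)\le2(1-z)$ for $0\le z\le1$. □

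For example, let $G$ be a unit cycle with $b+1\ge3$ nodes. Giving weight $1/b$ to each path with $b$ nodes yields a fractional cut of $(b+1)/b$, while every partition cuts at least two edges. The reduction in Section 4 is built from overlapping cycles of this kind.

### 2.2. Three tools

We write $[n]=\{1,\dots,n\}$. Random choices from finite sets are uniform unless stated otherwise.

*Finner's inequality* [6]. Suppose that each of the events $B_1,\dots,B_r$ is determined by a subset of a family of independent random variables, and that each variable lies in at most $k$ of these subsets. Then

$$\Pr(B_1\cap\dots\cap B_r)\le\prod_{i=1}^r\Pr(B_i)^{1/k}. \tag{3}$$

*Friedgut's theorem* [7]. The *sensitivity* of a function on $\{0,1\}^n$ is the expected number of bits of a random point whose flip changes the value. For all $k,\delta>0$, a Boolean function of sensitivity at most $k$ agrees, outside a fraction $\delta$ of the points, with a Boolean function whose number of relevant variables is bounded in terms of $k$ and $\delta$ alone.

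*Rao's parallel repetition theorem* [18]. In a two-player game, a pair of questions is drawn from a known distribution and each player answers one question without seeing the other. The *value* is the largest probability that the answers are accepted. Suppose that the questions and the first answer determine the only acceptable second answer. If the value is at most $1-\gamma$, then the probability of winning $N$ independent copies simultaneously is at most $e^{-\alpha\gamma^2N}$, where $\alpha>0$ is an absolute constant.

## 3. Simulating lists by a capacity

A *list instance* is a loopless multigraph $G_0(V_0,E_0)$ without isolated nodes, together with a nonempty list $L(u)$ of colors for each node. A *coloring* chooses $h(u)\in L(u)$ for every $u$, and it cuts the edges whose ends receive different colors. We put $M=|E_0|$ and let OPT be the least number of cut edges. A color that occurs in only one list is *private*.

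The instance is *$\Delta$-local* if every degree and every list size is at most $\Delta$, and every color occurs in at most $\Delta$ lists. Degrees count parallel edges.

Lists can prescribe exactly which small node sets may stay together. A capacity appears much weaker, since it permits every set of the right size. The next theorem shows that it is just as expressive, up to an arbitrarily small error.

**Theorem 2.** *Fix $\Delta$, $\beta\ge1$ and $0<\zeta<1$. For every sufficiently large fixed $b$, there are a rational $Q>0$ and a polynomial time algorithm that maps each $\Delta$-local list instance to a unit graph $G(V,E)$ with*

$$\bigl||E|-QM\bigr|\le\zeta QM,\qquad C_b(G)\le Q({\rm OPT}+\zeta M),\qquad C_{\beta b}(G)\ge Q({\rm OPT}-\zeta M).$$

**Proof.** Add private colors until every list has size $\Delta$. This does not change OPT. Let $P$ be an integer, to be chosen in terms of $\Delta,\beta,\zeta$, and put

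$$Z=\lfloor b/(\Delta P^{\Delta-1})\rfloor,\qquad Q=P^\Delta Z^2/\Delta.$$

The node set $V$ is the union of the sets

$$X_u=\{(u,\tau,z):\ \tau\in[P]^{L(u)},\ z\in[Z]\},\qquad u\in V_0.$$

Thus a node of $X_u$ attaches a *tag* from $[P]$ to each color of $L(u)$. A pair in $X_u\times X_v$ is *compatible* if its two nodes give the same tag to every color of $L(u)\cap L(v)$.

We first choose the edges. Suppose that $u$ and $v$ are joined by $c\ge1$ edges and share $r$ colors. There are $P^{2\Delta-r}Z^2$ compatible pairs. Make each an edge independently with probability $cP^{r-\Delta}/\Delta\le1$. For a fixed partition of $X_u\cup X_v$, the expected number of cut edges is $cQ$ times the fraction of compatible pairs that are separated. By Hoeffding's inequality, a deviation exceeding $\zeta Q/2$ has probability at most $2\exp(-\zeta^2Z^2/(2\Delta^2))$.

For fixed $P$ and $\Delta$ there are $\exp(O(Z\log Z))$ partitions. So when $b$ is large, some choice of edges has deviation at most $\zeta Q/2$ for all of them. This bipartite graph has constant size and can be found by enumeration. We use such a graph for every adjacent pair $u,v$.

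Now choose a random tag for every color and a random $z_u\in[Z]$ for every $u$, all independently. This selects a node $\xi_u\in X_u$ for each $u$, and $(\xi_u,\xi_v)$ is a uniformly distributed compatible pair. For a partition $\Gamma$ of $V$, let $Y$ count the edges $uv\in E_0$ for which $\Gamma$ separates $\xi_u$ from $\xi_v$. By construction,

$$\bigl|{\rm cut}(\Gamma)-Q\,\mathbb E Y\bigr|\le\tfrac12\zeta QM. \tag{4}$$

The partition into single nodes gives the assertion about $|E|$.

Given an optimal coloring $h$, group the nodes $(u,\tau,z)$ according to the pair $(h(u),\tau(h(u)))$. Each group has at most $\Delta P^{\Delta-1}Z\le b$ nodes. If $h(u)=h(v)$, then $\xi_u$ and $\xi_v$ are in the same group. Hence $Y\le{\rm OPT}$, and (4) gives the bound on $C_b(G)$.

Next let $\Gamma$ be any partition into sets of at most $\beta b$ nodes. For $S\in\Gamma$ put $\mu_u(S)=\Pr(\xi_u\in S)$. Since $b\le2\Delta P^{\Delta-1}Z$, we have $\mu_u(S)\le\mu$, where $\mu=2\beta\Delta/P$. We may assume $\mu\le1$.

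Consider a set $T\subseteq V_0$ of $r\le\Delta+1$ nodes whose lists have no common color. Then $r\ge2$, and each of our independent choices affects at most $r-1$ of the nodes $\xi_u$, $u\in T$. By (3) and the inequality of arithmetic and geometric means, these nodes lie in a single part of $\Gamma$ with probability at most

$$\sum_{S\in\Gamma}\prod_{u\in T}\mu_u(S)^{1/(r-1)}\le\frac1r\sum_{u\in T}\sum_{S\in\Gamma}\mu_u(S)^{r/(r-1)}\le\mu^{1/\Delta}. \tag{5}$$

Delete from $G_0$ the $Y$ separated edges. Call a node *bad* if the lists in its component have no common color. A bad node $u$ lies in a connected set $T$ for which the event in (5) occurs. Indeed, if the component has at most $\Delta+1$ nodes, take all of it. Otherwise take a connected subset of $\Delta+1$ nodes containing $u$, and recall that no color occurs in that many lists.

The number of connected sets of at most $\Delta+1$ nodes containing $u$ is bounded by a constant $k_\Delta$. So $u$ is bad with probability at most $k_\Delta\mu^{1/\Delta}$.

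Give each component a common color if it has one, and color the bad nodes arbitrarily from their lists. This cuts at most $Y$ edges plus $\Delta$ for each bad node. Since $|V_0|\le2M$,

$${\rm OPT}\le\mathbb EY+2\Delta k_\Delta\mu^{1/\Delta}M.$$

Choose $P$ so that the last term is at most $\zeta M/2$, and apply (4). □

**Corollary 3.** *Fix $\Delta$ and rationals $0<\rho<\rho'\le1$. Suppose that it is NP-hard to distinguish $\Delta$-local list instances with ${\rm OPT}\le\rho M$ from those with ${\rm OPT}\ge\rho'M$. Then for all $\varepsilon>0$, $\beta\ge1$ and every sufficiently large fixed $b$, it is NP-hard, given a unit graph $G$ and $t>0$, to distinguish*

(i) *$C_b(G)\le t$ from $C_{\beta b}(G)\ge(\rho'/\rho-\varepsilon)t$;*

(ii) *$I_b(G)\ge t$ from $I_{\beta b}(G)\le\bigl(\frac{1-\rho'}{1-\rho}+\varepsilon\bigr)t$.*

**Proof.** Apply Theorem 2 with a small rational $\zeta$. Take $t=(\rho+\zeta)QM$ for (i) and $t=(1-\rho-2\zeta)QM$ for (ii). □

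## 4. Reduction from unique games

A *unique game* consists of a multigraph $H(U,F)$, a label set $[R]$, and a permutation $\pi_{yy'}$ of $[R]$ for each edge $yy'$, with $\pi_{y'y}=\pi_{yy'}^{-1}$. A labeling $\sigma:U\to[R]$ satisfies the edge if $\pi_{yy'}(\sigma(y))=\sigma(y')$. The value of the game is the largest fraction of edges that can be satisfied. Khot's Unique Games Conjecture (UGC) [11] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

We need a sparse version, obtained by the expander replacement of [16]. Replace each node by one copy for each incident edge. Join the copies by equality constraints along a bounded degree multigraph in which every set $S$ of at most half the copies has at least $2|S|$ leaving edges. Then replace every edge by a path of length three, with equality on two of its edges. Neither step changes the least number of violated edges; for the first step, give all copies of a node their most frequent label. The number of edges grows by a bounded factor.

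Hence UGC gives absolute constants $D$ and $c_0>0$ with the following property. For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $1-c_0$ on *simple* graphs of maximum degree $D$.

**Theorem 4.** *Assume UGC. For all $\varepsilon>0$, $\beta\ge1$ and every sufficiently large fixed $b$, it is NP-hard, given a unit graph $G$ and $t>0$, to distinguish $C_b(G)\le t$ from $C_{\beta b}(G)\ge(2-\varepsilon)t$.*

The idea is to slide a window of length $m$ along a sequence of colors and to pick one color from each window. A counter modulo $m$ allows us to keep each chosen color for $m$ steps. Without a counter, the windows can be arranged in cycles of length $m+1$, each of which forces two changes. We shall arrange that a counter is available only if the unique game has a good labeling.

Similar cycles give lower bounds for sampling positions in strings [12]. Cyclic shifts of the coordinates of a code appear in [20], and Friedgut's theorem is used to decode small cuts in [4]. The additional point here is that each color must occur in boundedly many lists.

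### 4.1. Windows and counters

Fix $m=2^s\ge2$ and a small rational $\delta>0$. An integer $N$ will be chosen in terms of $m$ and $\delta$ alone. We then take $\eta=\delta/N$, which determines $R$. Put $A=[R]^N$.

For $f=(f_1,\dots,f_N)\in F^N$, regard each edge as a set of two nodes. We call $f_1\times\dots\times f_N\subseteq U^N$ the *cube* of $f$, and its $2^N$ elements its *corners*. For corners $v,v'$ of one cube, let $\pi_{vv'}:A\to A$ act in coordinate $j$ as the identity if $v$ and $v'$ agree there, and as the permutation of the edge joining them otherwise. Since $H$ is simple, this map depends only on $v$ and $v'$. Any three corners of one cube satisfy

$$\pi_{v'v''}\circ\pi_{vv'}=\pi_{vv''}. \tag{6}$$

A *window* is a sequence $W=(v_0,\dots,v_{m-1})$ of corners of some cube. The cube is not recorded, and a window may belong to many cubes. The nodes of the list instance are the pairs $(W,x)$, where $W$ is a window and $x:A\to\mathbb Z_m$. The list of $(W,x)$ is $\{v_0,\dots,v_{m-1}\}$. We think of $x(a)$ as a counter belonging to the label $a$ of $v_0$, and we write it with $s$ bits.

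There are two kinds of edges, which we describe by random experiments. In both, choose $f\in F^N$, choose corners $v_0,\dots,v_m$ of its cube independently, and choose $x$. Let $W=(v_0,\dots,v_{m-1})$.

(a) A *shift edge* joins $(W,x)$ to $((v_1,\dots,v_m),x')$, where $x'(\pi_{v_0v_1}(a))=x(a)-1$ for all $a\in A$.

(b) A *flip edge* joins $(W,x)$ to the node obtained by flipping a random one of the $s|A|$ bits of $x$.

For a coloring $h$, let ${\rm shift}(h)$ and ${\rm flip}(h)$ be the probabilities that these edges are cut, and put

$${\rm cost}(h)={\rm shift}(h)+\delta|A|\,{\rm flip}(h).$$

Each experiment has $|F|^N$ times a constant number of equally likely outcomes. We can therefore represent each outcome by a constant number of parallel edges so that $h$ cuts a fraction ${\rm cost}(h)/(1+\delta|A|)$ of all edges. There are no loops. A corner lies in at most $D^N$ cubes, so the instance has polynomial size and is $\Delta$-local for a constant $\Delta$.

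### 4.2. Games of large value

Suppose that $\sigma$ satisfies a fraction $1-\eta$ of the edges. Apply it coordinatewise to corners, and set

$$h(W,x)=v_i,\qquad\text{where } i=x(\sigma(v_0))\in\{0,\dots,m-1\}.$$

With probability at least $1-N\eta$, all the edges $f_j$ are satisfied. Then $x'(\sigma(v_1))=x(\sigma(v_0))-1$, so the two ends of the shift edge get the same color unless $x(\sigma(v_0))=0$. A flip edge can be cut only if the flipped bit belongs to $x(\sigma(v_0))$, which has probability $1/|A|$. Hence

$${\rm cost}(h)\le\frac1m+N\eta+\delta=\frac1m+2\delta. \tag{7}$$

### 4.3. Games of small value

Suppose now that the game has value at most $1-c_0$. We prove that every coloring satisfies

$${\rm cost}(h)\ge\frac2{m+1}-5\delta. \tag{8}$$

We may assume ${\rm cost}(h)\le1$.

*Step 1. Each window uses few counters.* Let $p_W(x)$ be the least index $i$ with $v_i=h(W,x)$. The sensitivity of $p_W$, averaged over the random window $W$, equals $s|A|\,{\rm flip}(h)\le s/\delta$. It is therefore at most $s/\delta^2$ with probability at least $1-\delta$.

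For such a window, apply Friedgut's theorem with error $\delta/s$ to each of the $s$ bits of $p_W$. We obtain a function $g_W$ that differs from $p_W$ on at most a fraction $\delta$ of the points and depends only on the counters in a set $J_W\subseteq A$. Moreover $|J_W|\le J$, where $J\ge1$ depends on $m$ and $\delta$, but not on $N$ or $R$. For the remaining windows put $g_W=0$ and $J_W=\emptyset$.

Let $h'(W,x)$ be the corner in position $g_W(x)$ of $W$. The two ends of a random shift edge have the same distribution, and $h'$ differs from $h$ at each with probability at most $2\delta$. Hence

$${\rm shift}(h)\ge{\rm shift}(h')-4\delta. \tag{9}$$

*Step 2. Independent windows rarely share a counter.* Given $f$, use (6) to identify the copies of $A$ at all corners of its cube. We call the resulting classes the *labels of $f$*. Each $J_W$ becomes a set of labels of $f$, and the shift rule becomes $x'=x-1$. Put

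$$q_f(a)=\Pr(a\in J_W\mid f).$$

Consider the following game. A random edge of $H$ is drawn, and each of two players receives a sequence of $m$ independent random endpoints of it. Each answers with a label for the first node received. They win if the labels are equal when these nodes coincide, and satisfy the edge when the nodes differ.

The value of this game is at most $1-\gamma$, where $\gamma=c_04^{-m}$. To see this, let $\sigma(y)$ be the first player's answer to $(y,\dots,y)$. Suppose that $\sigma$ violates the edge $yy'$ and that the second player receives $(y',\dots,y')$. Then they lose either when the first player receives $(y,\dots,y)$ or when that player receives $(y',\dots,y')$. Given the edge, each of these two question pairs has probability $4^{-m}$.

In $N$ independent copies of the game, the questions are exactly two independent windows $W,W'$ of a random cube. Let the players answer with random elements of $J_W$ and $J_{W'}$, or arbitrarily if their set is empty. They win with probability at least $\mathbb E|J_W\cap J_{W'}|/J^2$, where the intersection is taken among the labels of $f$. Rao's theorem gives

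$$\mathbb E_f\sum_a q_f(a)^2=\mathbb E|J_W\cap J_{W'}|\le J^2e^{-\alpha\gamma^2N}. \tag{10}$$

*Step 3. Usually no counter is used all around a cycle.* Choose $f$ and independent corners $v_0,\dots,v_m$. With indices taken modulo $m+1$, put

$$W_i=(v_i,\dots,v_{i+m-1}),\qquad i=0,\dots,m.$$

Call the outcome *good* if the corners are distinct and no label of $f$ belongs to all the sets $J_{W_i}$.

Each of the variables $v_j$ occurs in exactly $m$ of the $m+1$ windows. By (3), given $f$, a label $a$ belongs to all the $J_{W_i}$ with probability at most $q_f(a)^{1+1/m}$. Since $\sum_aq_f(a)\le J$, Hölder's inequality and (10) give

$$\mathbb E_f\sum_aq_f(a)^{1+1/m}\le\Bigl(\mathbb E_f\sum_aq_f(a)\Bigr)^{1-1/m}\Bigl(\mathbb E_f\sum_aq_f(a)^2\Bigr)^{1/m}\le J\bigl(J^2e^{-\alpha\gamma^2N}\bigr)^{1/m}.$$

Two corners coincide with probability at most $(m+1)^22^{-N}$. Choose $N$ so that the sum of these two bounds is at most $\delta$. This choice depends only on $m$ and $\delta$, as promised. The outcome is then good with probability at least $1-\delta$.

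*Step 4. Closing the cycle.* Fix a good outcome. For every label $a$ of $f$, choose an index $i(a)$ with $a\notin J_{W_{i(a)}}$. Take independent random elements $\omega(a)\in\mathbb Z_m$, and define $x^0,\dots,x^m$ by

$$x^{i(a)+k}(a)=\omega(a)-k,\qquad k=0,\dots,m,$$

with superscripts modulo $m+1$. Each $x^i$ is uniformly distributed. Also $x^{i+1}(a)=x^i(a)-1$ unless $i+1=i(a)$, and in that case $g_{W_{i+1}}$ ignores the counter $a$. Therefore

$$h'(W_{i+1},x^{i+1})=h'(W_{i+1},x^i-1). \tag{11}$$

The corners are distinct, so no color lies in all $m+1$ windows. The cyclic sequence of colors $h'(W_i,x^i)$ is thus not constant, and it changes at least twice.

By (11), a change between positions $i$ and $i+1$ means that $h'$ cuts the shift edge from $(W_i,x^i)$ to $(W_{i+1},x^i-1)$. The sequence $(v_i,\dots,v_{i+m})$ has the same distribution for every $i$, and $x^i$ is uniform given the outcome. So the probability of a good outcome with a change at a given position is at most ${\rm shift}(h')$. Summing over the positions,

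$$(m+1)\,{\rm shift}(h')\ge2(1-\delta).$$

Together with (9), this proves (8).

**Proof of Theorem 4.** Choose $m$ large and then $\delta$ small, so that the ratio of the right hand side of (8) to that of (7) exceeds $2-\varepsilon/2$. Let $\rho$ and $\rho'$ be the right hand sides of (7) and (8), respectively, divided by $1+\delta|A|$. Apply Corollary 3(i) with $\varepsilon/2$. □

## 5. Reductions from label cover

A *label cover* instance is a simple bipartite graph with sides $X$ and $Y$, regular on each side, with a map $\pi_{vw}:[R]\to[R']$ for each edge $vw$, where $v\in X$ and $w\in Y$. A labeling $\sigma$ satisfies the edge if $\pi_{vw}(\sigma(v))=\sigma(w)$. For every $\eta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\eta$ can. Here $R$, $R'$ and the degrees are constants depending on $\eta$; see [1, 5, 19].

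Duplicating all the nodes of $X$ does not change the value. We may therefore take the degree $d$ of the nodes of $Y$ to exceed any given constant.

We use the second alternative in the following form. Let $\Lambda(v),\Lambda'(v)\subseteq[R]$ have size at most $T$ for every $v$. If $w\in Y$ is random and $v,v'$ are independent random neighbors of $w$, then

$$\Pr\bigl(\pi_{vw}(\Lambda(v))\cap\pi_{v'w}(\Lambda'(v'))\ne\emptyset\bigr)\le T^2\eta. \tag{12}$$

Indeed, label each $v$ by a random element of $\Lambda(v)$, and label each $w$ by the image of a random element of $\Lambda'(v')$ for a random neighbor $v'$. The expected fraction of satisfied edges is at least the left hand side of (12) divided by $T^2$.

### 5.1. The inside objective

The lists in the next proof come from Feige's reduction for maximum coverage [5].

**Theorem 5.** *For all $\varepsilon>0$, $\beta\ge1$ and every sufficiently large fixed $b$, it is NP-hard, given a unit graph $G$ and $t>0$, to distinguish $I_b(G)\ge t$ from $I_{\beta b}(G)\le(\frac12+\varepsilon)t$.*

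**Proof.** Let $q$ be a large integer, and take a label cover instance with $\eta=q^{-9}$ and $d\ge q^4$. The list instance has two sides. Each side has a node for every tuple

$$u=(w,v_1,\dots,v_q,x),$$

where $w\in Y$, the $v_j$ are neighbors of $w$, and $x:[R']\to[q]$. The list of $u$ consists of a private color and the colors

$$(j,v_j,\ell)\quad\text{with } j\in[q],\ \ell\in[R],\ x(\pi_{v_jw}(\ell))=j.$$

To draw an edge, choose $j\in[q]$ and $v\in X$. Then choose a random node on each side, independently, subject to $v_j=v$. We include one edge for every outcome. The instance has polynomial size and is $\Delta$-local for a constant $\Delta$.

If $\sigma$ satisfies all constraints, give $u$ the color $(k,v_k,\sigma(v_k))$, where $k=x(\sigma(w))$. Each end of a random edge chooses the shared position $j$ with probability $1/q$, independently. So at least a fraction $1/q^2$ of the edges is uncut.

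Now suppose that the value is at most $\eta$, and let $h$ be any coloring. For a color $\kappa=(j,v,\ell)$ and a random node $u$, taken from either side, define

$$\theta(\kappa)=q\Pr\bigl(h(u)=\kappa\mid v_j=v\bigr).$$

Put $\theta=0$ on private colors. Given $v_j=v$, the color $\kappa$ is in the list with probability $1/q$, so $0\le\theta\le1$. Write $\langle\phi\rangle=(q|X|)^{-1}\sum_\kappa\phi(\kappa)$, where the sum is over the colors $(j,v,\ell)$. By regularity, $\Pr(h(u)=\kappa)=\theta(\kappa)/(q|X|)$. Thus

$$\langle\theta\rangle\le1,\qquad \mathbb E\,\theta(h(u))=\langle\theta^2\rangle.$$

Given $j$ and $v$, both ends of an edge receive $\kappa=(j,v,\ell)$ with probability at most $(\theta(\kappa)/q)^2$. This is because a product of two nonnegative numbers is at most the square of their mean. The ends can share a color from a position $k\ne j$ only if their entries $v_k$ coincide, and this happens for some such $k$ with probability at most $q/d$. The fraction of uncut edges is therefore at most

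$$\frac{\langle\theta^2\rangle+1/q}{q^2}. \tag{13}$$

For $0<s<1$, let $n(s)=\langle\mathbf 1_{\theta>s}\rangle$, so that $n(s)\le1/s$. Let $\varphi(s)$ be the probability that the list of $u$ contains a color with $\theta>s$. Then $\langle\theta^2\rangle\le\int_0^1\varphi(s)\,ds$ and $\langle\theta^2\rangle=\int_0^12s\,n(s)\,ds$. Subtracting the equation from twice the inequality gives

$$\langle\theta^2\rangle\le2\int_0^1\bigl(\varphi(s)-s\,n(s)\bigr)\,ds. \tag{14}$$

Fix $s\ge1/q$, and put $\Lambda_j(v)=\{\ell:\theta(j,v,\ell)>s\}$. The random variable $B=\sum_j|\Lambda_j(v_j)|$ has mean $q\,n(s)\le q^2$, so it exceeds $T=q^3$ with probability at most $1/q$. Apply (12) to each pair of positions, after replacing sets larger than $T$ by empty sets. It follows that the $q$ sets $\pi_{v_jw}(\Lambda_j(v_j))$ are pairwise disjoint with probability at least $1-1/q-q^2T^2\eta=1-2/q$.

When they are disjoint, the probability over $x$ that the list has no color with $\theta>s$ is at least $(1-1/q)^B$. By Jensen's inequality,

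$$1-\varphi(s)\ge(1-1/q)^{q\,n(s)}-2/q\ge e^{-n(s)}-3/q.$$

The last step uses $(1-1/q)^{qn}\ge e^{-n}e^{-n/(q-1)}\ge e^{-n}-ne^{-n}/(q-1)$ and $ne^{-n}\le1/e$.

The maximum of $1-e^{-n}-sn$ over $n\ge0$ is $1-s+s\ln s$. This function of $s$ is nonnegative and has integral $\frac14$ over $(0,1)$. For $s<1/q$, the integrand of (14) is at most 1. Hence

$$\langle\theta^2\rangle\le2\Bigl(\frac14+\frac3q+\frac1q\Bigr)=\frac12+\frac8q.$$

By (13), at most a fraction $(\frac12+\frac9q)/q^2$ of the edges is uncut. Corollary 3(ii) completes the proof. □

### 5.2. The cut objective without UGC

**Theorem 6.** *For all $\varepsilon>0$, $\beta\ge1$ and every sufficiently large fixed $b$, it is NP-hard, given a unit graph $G$ and $t>0$, to distinguish $C_b(G)\le t$ from $C_{\beta b}(G)\ge(\frac32-\varepsilon)t$.*

**Proof.** Take a label cover instance with small rational $\eta$ and $d,R'\ge2$. Create a node for every $v\in X$, with list $\{(v,\ell):\ell\in[R]\}$. For every $w\in Y$ and every ordered pair $(v,v')$ of distinct neighbors of $w$, add a path $v=p_0,p_1,\dots,p_{R'}=v'$ with new interior nodes. The list of an interior node $p_i$ consists of a private color and

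$$\{(v,\ell):\pi_{vw}(\ell)>i\}\ \cup\ \{(v',\ell'):\pi_{v'w}(\ell')\le i\}.$$

The instance is $\Delta$-local for a constant $\Delta$.

If $\sigma$ satisfies all constraints, give $p_i$ the color $(v,\sigma(v))$ for $i<\sigma(w)$ and the color $(v',\sigma(v'))$ otherwise. Exactly one edge of each path is cut.

Suppose instead that the value is at most $\eta$. Any coloring gives each $v\in X$ a color $(v,\sigma(v))$, and it cuts every path at least once. For a given path put $i=\pi_{vw}(\sigma(v))$ and $i'=\pi_{v'w}(\sigma(v'))$. If $i<i'$, then $p_i$ is an interior node whose list contains the color of neither end, so the path is cut at least twice.

By (12) with $T=1$, we have $i=i'$ on at most a fraction $\eta$ of the paths; excluding the pairs $v=v'$ only lowers this fraction. Both orders of each pair occur, so $i<i'$ on half of the remaining paths. Apply Corollary 3(i) with $\rho=1/R'$ and $\rho'=(3-\eta)/(2R')$. □

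## 6. Consequences for column generation

**Corollary 7.** *Assume ${\rm P}\ne{\rm NP}$. For every $\varepsilon>0$ and every sufficiently large fixed $b$, no bound computable in polynomial time is always within a factor $2-\varepsilon$ of $I_b(G)$. If UGC also holds, the same is true of $C_b(G)$. For both objectives, LPMP is always within a factor 2.*

**Proof.** Combine Theorems 4 and 5, with $\beta=1$ and a smaller $\varepsilon$, and Proposition 1. □

Under these hypotheses, LPMP has the best possible worst case ratio in the limit of large fixed capacity. Cutting planes, semidefinite constraints or limited branching may help on particular instances. As long as the total work is polynomial, however, they cannot replace 2 by a smaller constant valid for all capacities.

The hardness results extend to a prescribed number of clusters of equal size. Add $(b-1)|V|$ isolated nodes and require $|V|$ clusters of exactly $b$ nodes each. This changes neither optimal value. We do not claim the guarantee of Proposition 1 for that version.

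Two questions remain. For the cut objective, we have not closed the interval between $\frac32$ and 2 without UGC. Also, the capacities produced by our reductions are very large, and the proofs do not determine the best factor for any particular small $b$.
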